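# EXPONENTIAL CLIQUES WITH SINGLE CONTRADICTIONS, OR WITH FEW BLOCKS, FORCE LINEAR LITTLESTONE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Moran, Schefler and Yehudayoff showed that a clique of size $2^m$ in the contradiction graph $G_m(H)$ forces Littlestone dimension $\Omega(m/\log m)$, and asked whether the logarithm can be removed. We remove it for two families of cliques, for every class and already at size $2^{\delta m}$.

The first family consists of the *neighborly* cliques, in which any two samples contradict at exactly one point. At Littlestone dimension $d\ge1$ and order $m\ge 2d$ such a clique has at most $(em/2d)^{2d}$ members, and some have at least $(m/d)^d$. In terms of the largest average depth $D$ of a tree carried by the clique, the bound is $(em/D)^D$, and this exponent is optimal.

The second family consists of the cliques whose supports are unions of at most $c\delta m/\log\log m$ blocks of a partition of the domain, where $c>0$ is absolute. The same proof shows that, with $L\ge C\log^2(2m)$ labels, every clique of the maximum size $L^m$ forces Littlestone dimension at least $m/2$.

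For arbitrary binary cliques of exponential size we prove a weaker conclusion: exponentially many members share linearly many labeled examples. The original question remains open for arbitrary binary cliques.

## 1. Introduction

Let $H\subseteq\{0,1\}^X$ be a concept class. The vertices of its contradiction graph $G_m(H)$ are the realizable samples of length $m$, and an edge joins two samples that label some point differently. A clique has at most $2^m$ members. The largest $m$ at which this is attained is the *clique dimension* $\mathrm{CD}(H)$.

Alon, Moran, Schefler and Yehudayoff [2] characterized approximate private learnability by finiteness of $\mathrm{CD}(H)$. They did so by comparing it with the Littlestone dimension $d=\mathrm{Ldim}(H)$:

$$d\le \mathrm{CD}(H)\le O(d\log d).$$

Later work reads dimensions from finer features of the graph. Campbell, Ibaibarriaga and Reyzin [3] recover the VC and Littlestone dimensions exactly. The paper [1] determines the orders at which their VC certificate survives the deletion of repeated samples. On the way it treats maximum cliques as subcube partitions and constrains them by a halfspace count ([1], Propositions 7.1 and 7.2). We start from that count and return to the question of what the size of a clique alone implies.

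**Question 1.1.** Does a clique of size at least $2^{\delta m}$ in $G_m(H)$ force $\mathrm{Ldim}(H)\ge c(\delta)\,m$, for some $c(\delta)>0$?

The case $\delta=1$ is the question, left open in [2], whether $\mathrm{CD}=\Theta(\mathrm{Ldim})$. The proof in [2] builds a mistake tree greedily and may discard all but about a $1/m$ fraction of the clique at each level. This gives a bound of the form $(Cm)^d$ on the clique number. A bound of Sauer–Shelah form, $(Cm/d)^{Cd}$, would answer Question 1.1.

The greedy argument is efficient when any two members contradict at many points (Proposition 2.3). Its estimate is weakest when they contradict only once. Call a clique *neighborly* if every two of its members contradict at exactly one point. The branches of a mistake tree with distinct nodes form such a clique. So do the samples obtained from any partition of the edges of a complete graph into bicliques.

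For a clique $Q$, let $D(Q)$ be the largest expected length of a random branch, among the trees each of whose branches lies inside a member of $Q$. The branch is chosen by fair coin flips. We always have $D(Q)\le2\,\mathrm{Ldim}(H)$.

**Theorem** (neighborly cliques; Theorem 3.1 and Corollary 3.2)**.** *Let $Q$ be a neighborly clique of $G_m(H)$ with at least two members. Then*

$$|Q|\le \left(\frac{em}{D(Q)}\right)^{D(Q)} .$$

*If $\mathrm{Ldim}(H)\le d$ and $m\ge2d$, then $|Q|\le(em/2d)^{2d}$. In particular, Question 1.1 has a positive answer for neighborly cliques.*

When $D$ divides $m$, there are neighborly cliques with $D(Q)=D$ and $(1+m/D)^D$ members, so the first exponent is optimal. The second is optimal up to the factor two (Section 4).

One step of the greedy argument really can lose a factor of order $m$ in a neighborly clique, so the proof treats all levels together. We attach to each sample the Fourier expansion of its subcube. We then rescale each coefficient according to how much tree depth is left after the corresponding sub-sample has been revealed. The recursion for tree depth makes the inner products of distinct vectors nonpositive.

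The second theorem allows any number of contradictions and restricts the supports. Say that a clique has *at most $w$ blocks* if $X$ has a partition such that each support is a union of at most $w$ parts. Every clique of $G_m(H)$ has at most $m$ blocks.

**Theorem** (few blocks; Theorem 5.2)**.** *There is an absolute constant $K$ such that a clique of $G_m(H)$ with at most $w$ blocks has at most*

$$(K\log 2w)^w\sum_{i\le d}\binom mi$$

*members, where $d=\mathrm{Ldim}(H)$.*

This answers Question 1.1 when $w\le c\delta m/\log\log m$, maximum cliques included. It also gives a result with no structural hypothesis on the clique when there are enough labels. With $L$ labels, a clique of size $L^m$ forces Littlestone dimension at least

$$m\left(1-\frac{\log(2K\log 2m)}{\log L}\right)$$

(Corollary 5.4).

For general binary cliques we obtain a higher-order form of the halfspace count.

**Theorem** (arbitrary cliques; Theorem 6.1)**.** *Let $1\le k\le m$. If a clique $Q$ of $G_m(H)$ has more than $\Phi=\sum_{i\le k}\binom mi$ members, then some set of $k$ points lies in the supports of at least $|Q|/\Phi$ of them.*

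Finding $k$ common points thus costs a factor at most $(em/k)^k$, where finding them one at a time costs about $m^k$. This falls short of Question 1.1, because the members may label these points in only a few ways.

**Earlier work and sources of the methods.** The closest earlier result is the greedy bound of [2]. Fox, Pach and Suk [4] proved a bound of similar shape for sunflower-free families of bounded Littlestone dimension. For samples with at most $d$ positive labels, a bound of Sauer–Shelah form follows from Tuza's inequality for weakly cross-intersecting set pairs [5].

Neighborly families go back to Graham and Pollak [6] and to the geometry of touching simplices; see [7, 8]. There the size is bounded in terms of the number of points or the length of the samples, without reference to a learning dimension.

The quantity $D/2$ is the analogue, for a family of samples, of the randomized Littlestone dimension of Filmus, Hanneke, Mehalel and Moran [9]. Bounding cliques by vectors with zero or nonpositive inner products is the method of Lovász [10] and Schrijver [11]. What is new in Section 3 is the use of tree depth to choose the vectors. Section 5 adapts the passage to popular subsets used for sunflowers by Alweiss, Lovett, Wu and Zhang [12], with the theorem of Park and Pham [13] as input. Section 6 uses truncated character sums, as in Delsarte's method [14].

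## 2. Preliminaries

Logarithms are binary. We write $h$ for the binary entropy function and $h^{-1}\colon[0,1]\to[0,1/2]$ for its inverse. Labels come from a set of size $L\ge2$. We take $L=2$ except in Sections 2.1, 2.2 and 5. Put

$$\Phi_L(m,d)=\sum_{i\le d}\binom mi(L-1)^i,\qquad \Phi(m,d)=\Phi_2(m,d).$$

We use the standard estimate $\Phi(m,d)\le2^{m\,h(d/m)}$ for $d\le m/2$.

### 2.1. Samples and cliques

A *sample* $S$ is a finite set of pairs (point, label) in which no point occurs twice. Its set of points is $\operatorname{supp}S$. Two samples *contradict at $x$* if they give $x$ different labels. A *clique of order $m$* is a nonempty family of pairwise contradicting samples, each of size at most $m$.

Forgetting order and repetitions turns a clique of $G_m(H)$ into a clique of order $m$ with the same number of members. So our upper bounds apply both to $G_m(H)$ and to its duplicate-free subgraph.

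A uniformly random labeling extends each member with probability at least $L^{-m}$, and it extends at most one member. Hence a clique of order $m$ has at most $L^m$ members.

For a family $\mathcal F$ and a sample $T$, let

$$\mathcal F_T=\{S\in\mathcal F:T\subseteq S\}.$$

We abbreviate $\mathcal F_{\{(x,y)\}}$ to $\mathcal F_{x,y}$.

### 2.2. Trees

A *tree* is a finite rooted tree in which each internal node carries a point and has at least two children, and the edges to these children carry distinct labels. Its *branches* are the sets of pairs (point, label) read along root-to-leaf paths. A single leaf is a tree, with one empty branch.

A nonempty finite family $\mathcal F$ of samples of size at most $m$ *carries* a tree if each branch is contained in a member of $\mathcal F$. No point repeats along a path of such a tree, since some branch would then give it two labels. So the depth is at most $m$. Define:

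- $\lambda(\mathcal F)$, the largest depth of a complete binary tree carried by $\mathcal F$;
- $\tau(\mathcal F)$, the largest number of leaves of a tree carried by $\mathcal F$;
- for $L=2$, $D(\mathcal F)$, the largest expected length of a branch chosen by fair coin flips, over the trees carried by $\mathcal F$.

All three are monotone in $\mathcal F$. If the members of $\mathcal F$ are realizable by $H$, then so are the branches of every tree it carries. Therefore

$$\lambda(\mathcal F)\le\mathrm{Ldim}(H). \tag{1}$$

For $L>2$ we use the multiclass Littlestone dimension of [15], which is defined by complete binary trees of this kind. Our bounds are stated for $\lambda$ and $D$, so they apply to partial concept classes too.

**Lemma 2.1.** *Let $x$ be a point, and let $y$ range over the labels with $\mathcal F_{x,y}\ne\emptyset$.*

(a) *At most one $y$ has $\lambda(\mathcal F_{x,y})=\lambda(\mathcal F)$.*

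(b) $\tau(\mathcal F)\ge\sum_y\tau(\mathcal F_{x,y})$.

(c) *If $L=2$ and both labels occur, then* $D(\mathcal F)\ge1+\tfrac12\big(D(\mathcal F_{x,0})+D(\mathcal F_{x,1})\big)$.

*Proof.* Take trees carried by $\mathcal F_{x,y}$ for two or more labels $y$, and join them under a root carrying $x$. The result is carried by $\mathcal F$. This proves all three claims, except (b) when only one label occurs, which is monotonicity. ∎

The next lemma restates standard facts [9, 15, 16] for families of samples.

**Lemma 2.2.** *We have $\tau(\mathcal F)\le\Phi_L(m,\lambda(\mathcal F))$. If $L=2$, then $D(\mathcal F)\le2\lambda(\mathcal F)$.*

*Proof.* If $\mathcal F$ carries a tree with root $x$, the subtree below the edge $y$ is carried by $\mathcal F_{x,y}$. We prove both bounds by induction on the tree. Both are clear for a single leaf.

Suppose the tree has depth at most $n$, its root is internal, and $\lambda(\mathcal F)\le d$. Then $n,d\ge1$. By Lemma 2.1(a) and induction, the number of leaves is at most

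$$\Phi_L(n-1,d)+(L-1)\Phi_L(n-1,d-1)=\Phi_L(n,d).$$

For $L=2$, the expected length of a branch is at most $1+\frac12\big(2d+2(d-1)\big)=2d$. ∎

### 2.3. The greedy bound

For comparison we record the argument of [2], keeping track of the number of contradictions.

**Proposition 2.3.** *Let $Q$ be a binary clique of order $m$ in which any two members contradict at $\beta\ge1$ or more points. Then $|Q|\le(1+2m/\beta)^{\lambda(Q)}$.*

*Proof.* The claim is clear for $|Q|=1$. Let $N=|Q|\ge2$ and $n_{x,y}=|Q_{x,y}|$. Counting contradictions and entries gives

$$\sum_xn_{x,0}\,n_{x,1}\ge\beta\binom N2,\qquad \sum_x(n_{x,0}+n_{x,1})\le mN .$$

So some $x$ has $\min(n_{x,0},n_{x,1})\ge\beta(N-1)/(2m)$. By Lemma 2.1(a), one of $Q_{x,0},Q_{x,1}$ has smaller $\lambda$ than $Q$. Induction gives

$$N\le1+\frac{2m}\beta\Big(1+\frac{2m}\beta\Big)^{\lambda(Q)-1}\le\Big(1+\frac{2m}\beta\Big)^{\lambda(Q)}. \qquad ∎$$

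This settles Question 1.1 when $\beta$ is proportional to $m$. At $\beta=1$ it loses the factor $\log m$.

## 3. Neighborly cliques

For a binary sample $T$, let $\operatorname{sgn}T=(-1)^j$, where $j$ is the number of points that $T$ labels $1$. Given a clique, we work in a Euclidean space with an orthonormal basis $(e_W)$, where $W$ runs over the subsets of the union of the supports.

**Theorem 3.1.** *Let $Q$ be a neighborly clique of order $m$. For every $0<q\le1$,*

$$|Q|\le q^{-D(Q)}(1+q)^m .$$

*Consequently, if $E>0$ and $D(Q)\le E\le m$, then $|Q|\le(em/E)^E$. If also $E\le m/2$, then $|Q|\le2^{m\,h(E/m)}$.*

*Proof. The weights.* For each sample $T$ contained in a member of $Q$, define $\omega(T)>0$ by

$$\omega(T)^2=q^{\,|T|+D(Q_T)-D(Q)}.$$

Then $\omega(\emptyset)=1$. Since $D(Q_T)\ge0$ and $q\le1$,

$$\omega(T)^2\le q^{\,|T|-D(Q)}. \tag{2}$$

Suppose that $x\notin\operatorname{supp}T$, and that each of

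$$T^0=T\cup\{(x,0)\},\qquad T^1=T\cup\{(x,1)\}$$

is contained in a member of $Q$. The product $\omega(T^0)\,\omega(T^1)$ is $q$ raised to the power

$$|T|+1+\tfrac12\big(D(Q_{T^0})+D(Q_{T^1})\big)-D(Q).$$

By Lemma 2.1(c), applied to $Q_T$, this exponent is at most $|T|+D(Q_T)-D(Q)$. Hence

$$\omega(T^0)\,\omega(T^1)\ge\omega(T)^2. \tag{3}$$

*The vectors.* For $S\in Q$ put

$$v_S=\sum_{T\subseteq S}\operatorname{sgn}(T)\,\omega(T)\,e_{\operatorname{supp}T}.$$

The basis vector records only the points of $T$, while its coefficient depends on the labels. Distinct subsets of $S$ have distinct supports. So (2) gives

$$\langle v_S,e_\emptyset\rangle=1,\qquad \|v_S\|^2\le q^{-D(Q)}\sum_{T\subseteq S}q^{|T|}\le q^{-D(Q)}(1+q)^m. \tag{4}$$

*The inner products.* Let $S\ne S'$ be members of $Q$. Let $x$ be the point at which they contradict, and let $A=S\cap S'$. Because $x$ is the only contradiction,

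$$\operatorname{supp}S\cap\operatorname{supp}S'=\operatorname{supp}A\ \sqcup\ \{x\}.$$

The coordinates at which both $v_S$ and $v_{S'}$ are nonzero therefore come in pairs, $\operatorname{supp}T$ and $\operatorname{supp}T\cup\{x\}$, one pair for each $T\subseteq A$.

On the first set of a pair, both samples restrict to $T$. On the second, one restricts to $T^0$ and the other to $T^1$, and these have opposite signs. By (3),

$$\langle v_S,v_{S'}\rangle=\sum_{T\subseteq A}\Big(\omega(T)^2-\omega(T^0)\,\omega(T^1)\Big)\le0. \tag{5}$$

*The count.* Let $v=\sum_{S\in Q}v_S$. By (4) and (5),

$$|Q|^2=\langle v,e_\emptyset\rangle^2\le\|v\|^2\le\sum_{S\in Q}\|v_S\|^2\le|Q|\,q^{-D(Q)}(1+q)^m .$$

This is the first assertion. For the other two, bound $q^{-D(Q)}$ by $q^{-E}$, and take $q=E/m$ and $q=E/(m-E)$ respectively. ∎

**Corollary 3.2.** *Let $Q$ be a neighborly clique of $G_m(H)$.*

(a) *If $\mathrm{Ldim}(H)\le d$ and $m\ge2d\ge2$, then $|Q|\le(em/2d)^{2d}$.*

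(b) *If $|Q|\ge2^{\delta m}$ with $0<\delta\le1$, then $\mathrm{Ldim}(H)\ge\frac12h^{-1}(\delta)\,m$.*

*Proof.* By (1) and Lemma 2.2, $D(Q)\le2\,\mathrm{Ldim}(H)$. Part (a) is Theorem 3.1 with $E=2d$.

For (b) it suffices to show $D(Q)\ge h^{-1}(\delta)m$. This is clear if $D(Q)>m/2$. Otherwise note that $D(Q)\ge1$, since $Q$ has two contradicting members. Theorem 3.1 with $E=D(Q)$ then gives $h(D(Q)/m)\ge\delta$. ∎

*Remark 3.3.* At $q=1$ all weights equal $1$, and $v_S$ is the vector of Fourier coefficients of $2^{|S|}$ times the indicator of the subcube of $S$. For a maximum clique these vectors sum to $2^me_\emptyset$. The vanishing of the coordinate $\{x\}$ says that $x$ receives its two labels equally often, which is the halfspace identity of [1].

## 4. Sharpness and controls

The exponent in Theorem 3.1 cannot be lowered.

**Proposition 4.1.** *Let $s,D\ge1$ be integers and $m=sD$. There is a neighborly clique $Q$ of samples of size $m$ with $D(Q)=D$ and $|Q|=(1+m/D)^D$.*

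*Proof.* The points are the pairs $(\pi,\{i,j\})$, where $\pi$ is a word of length less than $D$ over $\{0,\dots,s\}$ and $i\ne j$ are letters. For $\sigma\in\{0,\dots,s\}^D$ define $S_\sigma$ as follows. For every $t\le D$ and every letter $j\ne\sigma_t$, it contains the point

$$(\sigma_1\cdots\sigma_{t-1},\{\sigma_t,j\}),$$

with label $1$ if $\sigma_t>j$ and label $0$ otherwise. Thus $|S_\sigma|=sD$.

Suppose $\sigma,\sigma'$ first differ at position $t$. Their samples coincide at earlier levels and have disjoint supports at later levels. At level $t$ they share exactly one point and label it differently. So the $(s+1)^D$ samples form a neighborly clique.

Let $Q^\pi$ consist of the $S_\sigma$ for which $\sigma$ has prefix $\pi$. A point receives both labels in $Q^\pi$ exactly when it has the form $(\pi',\{i,j\})$ with $\pi$ a prefix of $\pi'$, possibly $\pi'$ itself. The two labels then select $Q^{\pi'i}$ and $Q^{\pi'j}$. By downward induction on $|\pi|$, every tree carried by $Q^\pi$ has depth at most $D-|\pi|$, and $Q^\pi$ carries a complete tree of that depth. Hence $D(Q)=D$. ∎

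**Proposition 4.2.** *For $m\ge2d\ge2$, the largest size of a neighborly clique of $G_m(H)$, over all classes with $\mathrm{Ldim}(H)\le d$, lies between $(m/d)^d$ and $(em/2d)^{2d}$.*

*Proof.* The upper bound is Corollary 3.2(a).

For the lower bound, let $X$ be the set of binary words of length less than $m$. Let $H$ consist of the functions with at most $d$ ones. Then $\mathrm{Ldim}(H)\le d$, because the all-ones branch of a deeper tree is not realizable. For $\sigma\in\{0,1\}^m$ with at most $d$ ones, put

$$S_\sigma=\{(\sigma_1\cdots\sigma_{t-1},\ \sigma_t):1\le t\le m\}.$$

These $\Phi(m,d)\ge(m/d)^d$ samples are realizable. Two of them contradict only at the longest common prefix of their words. ∎

*Example 4.3 (a greedy step can lose a factor of order $m$).* On the cyclic group $\mathbb Z_{2m-1}$, take

$$S_i=\{(i,1),(i+1,0),\dots,(i+m-1,0)\}.$$

For $i\ne j$, exactly one of $S_i,S_j$ gives label $0$ to the positive point of the other. So this is a neighborly clique with $2m-1$ members, in which each point has label $1$ in only one member. Corollary 3.2 shows that losses of this size cannot occur at all $d$ levels when $m$ is proportional to $d$ and $d$ is large.

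The content of Theorem 3.1 lies below the size $2^m$. At that size, neighborly cliques are rigid.

**Proposition 4.4.** *A neighborly clique of order $m$ with $2^m$ members is the set of branches of a complete tree of depth $m$.*

*Proof.* Equality in the count of Section 2.1 means that all members have size $m$ and that their subcubes partition the set of labelings. It suffices to find a point in every support. Each of its labels then selects $2^{m-1}$ members, and we delete the point and induct.

Fix a member $S$. For $x\in\operatorname{supp}S$, let $Q^x$ be the set of members contradicting $S$ at $x$. For distinct $x,y\in\operatorname{supp}S$, write $y\to x$ if some member of $Q^x$ has $y$ in its support. We cannot have both $y\to x$ and $x\to y$, since the two witnesses would contradict twice.

Let $R\in Q^x$, and let $y\in\operatorname{supp}S$ be absent from $\operatorname{supp}R$. We claim that $x\to y$. Choose a labeling $z$ extending $S$ such that $z^x$, obtained by flipping $x$, extends $R$. The member $R'$ extended by $z^y$ belongs to $Q^y$. It can contradict $R$ only at $x$ or $y$, so it does so at $x$. This proves the claim.

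Now take a labeling opposite to $S$ on all of $\operatorname{supp}S$. The member it extends meets $\operatorname{supp}S$ in a single point $x$. By the claim, $x\to y$ for every other $y\in\operatorname{supp}S$. If a member of some $Q^y$ omitted $x$, the claim would also give $y\to x$, which is impossible. So $x$ lies in every support. ∎

## 5. Cliques with few blocks

In this section $L\ge2$ is arbitrary, and members may contradict any number of times.

### 5.1. Popular subsets of an intersecting family

We use the theorem of Park and Pham [13] in the following form.

*There is an absolute constant $K_0\ge1$ with this property. Let $\mathcal U$ be an increasing family of subsets of a finite set, other than the empty family and the power set. Suppose its minimal members have size at most $\ell$, where $\ell\ge2$. Let $p_c$ be the value of $p$ at which a random subset, containing each element independently with probability $p$, belongs to $\mathcal U$ with probability $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal U$ contains a member of $\mathcal G$, and*

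$$\sum_{G\in\mathcal G}\Big(\frac{p_c}{K_0\log\ell}\Big)^{|G|}\le\frac12 .$$

Put $K=2K_0$, and $\kappa(w)=K\log 2w$ for $w\ge1$.

**Lemma 5.1.** *Let $B_1,\dots,B_N$ be nonempty, pairwise intersecting sets of size at most $w$, not necessarily distinct. Then some nonempty set $G$ is contained in at least $N\kappa(w)^{-|G|}$ of them.*

*Proof.* Let $\mathcal U$ be the increasing family that they generate inside their union. It does not contain both a set and its complement, so $p_c\ge1/2$. Applying the theorem with $\ell=2w$ gives a family $\mathcal G$ with

$$\sum_{G\in\mathcal G}\kappa(w)^{-|G|}\le\frac12 .$$

In particular $\emptyset\notin\mathcal G$. Each $B_i$ contains some $G\in\mathcal G$. If every $G\in\mathcal G$ were contained in fewer than $N\kappa(w)^{-|G|}$ of the $B_i$, summing would give $N<N/2$. ∎

### 5.2. The theorem

**Theorem 5.2.** *Let $Q$ be a clique of order $m$, with $L$ labels and at most $w$ blocks, where $w\ge1$. Then*

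$$|Q|\le\kappa(w)^w\,\tau(Q)\le\kappa(w)^w\,\Phi_L(m,\lambda(Q)).$$

*Proof.* The second inequality is Lemma 2.2. For the first, write $\kappa=\kappa(w)$. We prove the following statement by induction on $j\le w$.

*Suppose the members of a nonempty $Q'\subseteq Q$ contain a common sample $T$ whose support is a union of blocks, and each member uses at most $j$ further blocks. Then $\tau(Q')\ge|Q'|\,\kappa^{-j}$.*

This is clear if $|Q'|=1$, which covers $j=0$. Suppose $|Q'|\ge2$, and let $B_S$ be the set of further blocks used by $S\in Q'$. Two members contradict outside $\operatorname{supp}T$. So the sets $B_S$ are nonempty and pairwise intersecting.

By Lemma 5.1 there is a nonempty set $G$ of blocks such that

$$Q''=\{S\in Q':G\subseteq B_S\}$$

has at least $|Q'|\,\kappa^{-|G|}$ members. Split $Q''$ into nonempty classes $Q^1,\dots,Q^r$ according to the labels on the points of the blocks in $G$. Every member of $Q''$ labels all these points. Applying Lemma 2.1(b) to the points one after another gives $\tau(Q'')\ge\sum_i\tau(Q^i)$.

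Each $Q^i$ satisfies the induction hypothesis with $j-|G|$ in place of $j$. Hence

$$\tau(Q')\ge\sum_i\tau(Q^i)\ge|Q''|\,\kappa^{-(j-|G|)}\ge|Q'|\,\kappa^{-j}.$$

The case $Q'=Q$, $T=\emptyset$, $j=w$ is the theorem. ∎

**Corollary 5.3.** *There is an absolute $c>0$ with the following property. Let $H$ be binary, $m\ge4$ and $0<\delta\le1$. If $G_m(H)$ has a clique with at least $2^{\delta m}$ members and at most $c\delta m/\log\log m$ blocks, then $\mathrm{Ldim}(H)\ge h^{-1}(\delta/2)\,m$.*

*Proof.* For $w\le m$ we have $\log\kappa(w)=O(\log\log m)$. So a small enough $c$ ensures $\kappa(w)^w\le2^{\delta m/2}$. Theorem 5.2 gives $\Phi(m,\lambda(Q))\ge2^{\delta m/2}$. The entropy estimate and (1) finish the proof. ∎

**Corollary 5.4** (many labels)**.** *Let $H$ be a class with $L$ labels. If $G_m(H)$ has a clique of size $L^m$, then*

$$\mathrm{Ldim}(H)\ge m\left(1-\frac{\log(2\kappa(m))}{\log L}\right).$$

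*In particular, $\mathrm{Ldim}(H)\ge m/2$ if $L\ge(2K\log2m)^2$.*

*Proof.* Take single points as blocks. With $d=\lambda(Q)$, Theorem 5.2 gives

$$L^m\le\kappa(m)^m\,\Phi_L(m,d)\le(2\kappa(m))^mL^d .$$

Take logarithms and use (1). ∎

## 6. Arbitrary cliques: a higher-order halfspace count

We return to binary labels. The vectors of Section 3 are now unweighted, and truncated at degree $k$.

**Theorem 6.1.** *Let $Q$ be any binary clique of order $m$, and let $1\le k\le m$. If $|Q|>\Phi(m,k)$, then some set of $k$ points is contained in the supports of at least $|Q|/\Phi(m,k)$ members.*

*Proof.* Write $N=|Q|$ and $\Phi=\Phi(m,k)$. For $S\in Q$ let

$$u_S=\sum_{T\subseteq S,\ |T|\le k}\operatorname{sgn}(T)\,e_{\operatorname{supp}T}.$$

Then $\langle u_S,e_\emptyset\rangle=1$ and $\|u_S\|^2\le\Phi$.

Suppose $S\neq S'$ agree at $a$ common points and contradict at $b\ge1$ points. Writing $[t^i]$ for the coefficient of $t^i$,

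$$\langle u_S,u_{S'}\rangle=\sum_{i\le k}[t^i]\,(1+t)^a(1-t)^b=[t^k]\,(1+t)^a(1-t)^{b-1}\le\binom{a+b}k .$$

The last quantity counts the $k$-sets contained in both supports.

For a $k$-set $W$, let $n_W$ be the number of members whose support contains $W$. Expanding $\|\sum_Su_S\|^2\ge N^2$ gives

$$N^2\le N\Phi+\sum_{|W|=k}n_W(n_W-1).$$

Since $N>\Phi$, the largest value $n$ of $n_W$ is at least $2$. Moreover $\sum_Wn_W\le N\binom mk\le N\Phi$. Therefore $N^2\le N\Phi+(n-1)N\Phi$, which is $n\ge N/\Phi$. ∎

**Corollary 6.2.** *Let $0<\delta\le1$, and define $\gamma\in(0,1/2)$ by $\gamma+h(\gamma)=\delta/2$. In every binary clique of order $m$ with at least $2^{\delta m}$ members, some $\lfloor\gamma m\rfloor$ labeled examples are common to at least $2^{\delta m/2}$ members.*

*Proof.* Let $k=\lfloor\gamma m\rfloor$. The case $k=0$ is trivial. Otherwise $2^k\Phi(m,k)\le2^{\delta m/2}$. Apply Theorem 6.1, and take the most frequent of the $2^k$ labelings of the resulting set. ∎

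## 7. What remains open

*Arbitrary binary cliques.* Question 1.1 is not settled here, even for $\delta=1$. For fixed $\delta$, a sequence of counterexamples must satisfy three conditions:

- some pairs contradict at only $o(m)$ points (Proposition 2.3);
- every neighborly subclique has size $2^{o(m)}$ (Corollary 3.2);
- the number of blocks is $\Omega(m/\log\log m)$ (Corollary 5.3).

*Two contradictions.* When two samples contradict at two points, the sum in (5) acquires positive terms from the sets containing both. Inequality (3) does not control them. We do not know whether a bound $(Cm/d)^{Cd}$ holds when every pair contradicts once or twice.

*The exponent at fixed Littlestone dimension.* The exponent is optimal in terms of $D(Q)$. In terms of $d$, Proposition 4.2 leaves it between $d$ and $2d$.

*A constant number of labels.* If $\kappa(w)$ in Theorem 5.2 could be replaced by an absolute constant, clique dimension would be linear in Littlestone dimension for every sufficiently large fixed number of labels.

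## 8. Verification

No proof relies on a computation, and none has been formalised. The only external theorem used in the proofs, beyond the standard entropy estimate, is that of Park and Pham. It is stated in Section 5.1 and used only in Section 5.

## References

[1] Korea Superintelligence Labs, *The duplicate-free contradiction graph detects VC dimension at orders two and three, and at no higher order*, preprint, 2026.

[2] N. Alon, S. Moran, H. Schefler and A. Yehudayoff, *A unified characterization of private learnability via graph theory*, COLT 2024, PMLR **247**, 94–129; arXiv:2304.03996.

[3] J. Campbell, D. Ibaibarriaga and L. Reyzin, *Expressivity of contradiction graphs*, arXiv:2605.20434.

[4] J. Fox, J. Pach and A. Suk, *Sunflowers in set systems of bounded dimension*, Combinatorica **43** (2023), 187–202.

[5] Zs. Tuza, *Inequalities for two set systems with prescribed intersections*, Graphs Combin. **3** (1987), 75–80.

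[6] R. L. Graham and H. O. Pollak, *On the addressing problem for loop switching*, Bell System Tech. J. **50** (1971), 2495–2519.

[7] A. P. Kisielewicz, *On the number of neighborly simplices in $\mathbb R^d$*, arXiv:2310.19965.

[8] J. Grytczuk, A. P. Kisielewicz and K. Przesławski, *More than $2^d$ neighbourly simplices in $\mathbb R^d$*, arXiv:2611.35194.

[9] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran, *Optimal prediction using expert advice and randomized Littlestone dimension*, COLT 2023.

[10] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inform. Theory **25** (1979), 1–7.

[11] A. Schrijver, *A comparison of the Delsarte and Lovász bounds*, IEEE Trans. Inform. Theory **25** (1979), 425–429.

[12] R. Alweiss, S. Lovett, K. Wu and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. **194** (2021), 795–815.

[13] J. Park and H. T. Pham, *A proof of the Kahn–Kalai conjecture*, J. Amer. Math. Soc. **37** (2024), 235–243.

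[14] P. Delsarte, *An algebraic approach to the association schemes of coding theory*, Philips Res. Rep. Suppl. **10** (1973).

[15] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz, *Multiclass learnability and the ERM principle*, J. Mach. Learn. Res. **16** (2015), 2377–2404.

[16] S. Ben-David, D. Pál and S. Shalev-Shwartz, *Agnostic online learning*, COLT 2009.
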